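# Statistics of Optimal Values without Uniqueness: A Signal Detection Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the optimal value of a stochastic optimization problem can be inferred when its solution set is arbitrary. For uniformly Donsker losses, we construct a single confidence interval that is valid uniformly over distributions. At every distribution it has asymptotically exact coverage and is essentially as short as any uniformly valid interval can be. This answers a question of Duchi, Glynn, and Namkoong. The optimal length is $n^{-1/2}$ times the *detection radius* of the solution set, a Gaussian testing quantity that can be far smaller than the bias of sample average approximation. We bound this radius from below by a Sudakov-type inequality involving the fourth root of the metric entropy. For convex problems with a $k$-dimensional solution set, order $k^{1/4}$ standard errors always suffice. Distributionally robust intervals, and more generally all uniformly valid intervals that are monotone in the losses, can require order $k^{1/2}$.

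## 1 Introduction

Given an i.i.d. sample $\xi_1,\dots,\xi_n$ from an unknown distribution $P$ in a model $\mathcal P$, we seek a confidence interval $I_n$ for

$$\theta(P):=\min_{x\in\mathcal X}F_P(x),\qquad F_P(x):=\mathbb E_P[\ell(x;\xi)].$$

Let $S(P)$ be the set of minimizers. Duchi, Glynn, and Namkoong [5] take $I_n$ to be the range of $\theta$ over an $f$-divergence ball of radius $\chi^2_{1,1-\alpha}/n$ around the empirical distribution. When $S(P)$ is a single point, they prove that this interval is *exact*:

$$\lim_{n\to\infty}P(\theta(P)\in I_n)=1-\alpha. \tag{1}$$

With several minimizers, its limiting coverage depends on an unknown Gaussian process and can be close to zero. Their paper ends by asking for procedures that adapt to the size of $S(P)$ and are not overly conservative.

A sample cannot distinguish a tie from a near tie. A satisfactory answer should therefore also be *honest*:

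$$\liminf_{n\to\infty}\inf_{P\in\mathcal P}P(\theta(P)\in I_n)\ge 1-\alpha. \tag{2}$$

We show that (1) and (2) can hold together at every $P$, and we find the best length at which they do.

The relevant object is the set of centered optimal losses,

$$T(P):=\{t_x:x\in S(P)\}\subset L^2(P),\qquad t_x:=\ell(x;\cdot)-F_P(x).$$

Sample average approximation (SAA) underestimates $\theta(P)$ by about $w/\sqrt n$, where $w$ is the Gaussian width of $T(P)$ [23]. One might expect honesty to force an interval of this length, but it does not. Our contributions are as follows.

1. We define the detection radius $r(P)$ of $T(P)$ and show that every honest interval has length of order at least $r(P)/\sqrt n$ at $P$ (Theorem 1).
2. We construct one honest interval that is exact at every $P$ and attains this length at every $P$ (Theorem 2). Its leading constant is sharp whenever $r(P)$ dominates the smallest standard deviation of a randomized solution. For a unique solution, it has essentially the length found in [5].
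3. We prove that $r(P)\gtrsim a(\log N)^{1/4}$ whenever $T(P)$ contains $N$ points at mutual distance at least $a$ (Theorem 3). For convex problems we prove an upper bound of order $k^{1/4}$ standard deviations. Both exponents are sharp.
4. We show, for Gaussian losses, that no honest procedure that is monotone in the losses can remove the SAA bias (Theorem 4). Distributionally robust intervals are therefore suboptimal by an unbounded factor.

### Background and prior work

Shapiro [23] obtained the limit law of the SAA value for general solution sets. Subsampling and modified bootstraps estimate this law at a fixed distribution [6, 9, 15]. For treatment policies, Luedtke and van der Laan [19] and Whitehouse et al. [26] construct asymptotically normal estimators that tolerate ties. These results do not establish two-sided honesty or optimal length among honest intervals. In our setting, Theorems 1 and 3 show that an interval of boundedly many standard errors cannot be honest once $T(P)$ is large.

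Other methods avoid uniqueness assumptions by placing the lower endpoint below an SAA value [10, 16, 17, 20], and so inherit its bias. Hirano and Porter [12] rule out locally quantile-unbiased estimation of nondifferentiable functionals. This is compatible with (1) and (2), which allow overcoverage at near ties.

Several of our tools come from elsewhere:

- The link between honest confidence sets and testing is due to work on confidence balls [1, 18, 22], where the exponent $1/4$ appears for the Euclidean norm. Detection rates for balls and ellipsoids are classical [14].
- Screening for near-minimizers is used in intersection bounds [4], and our critical value is that of Imbens and Manski [13].
- The proof of Theorem 3 adapts stochastic localization [7, 8] and uses the I-MMSE identity [11].

**Notation.** We write $z_\alpha=\Phi^{-1}(1-\alpha)$. For a compact subset $T$ of a Hilbert space with isonormal process $Z$, let

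$$\sigma(T)=\max_{t\in T}\|t\|,\qquad \sigma_*(T)=\inf_{t\in\operatorname{conv}T}\|t\|,\qquad w(T)=\mathbb E\sup_{t\in T}Z(t).$$

We abbreviate $\sigma(T(P))$ to $\sigma(P)$, and similarly for the other quantities. Unless stated otherwise, the constants $c,C$ and those implicit in $\asymp$ depend only on the error levels. We assume that the suprema and approximate minimizers we use are measurable. Intervals may be randomized.

### Outline

Section 2 introduces the detection radius, and Section 3 gives the inference results. Section 4 relates the radius to the geometry of the solution set. Section 5 returns to robust optimization. Proofs are in the appendices.

## 2 The Detection Radius

Let $H$ be a separable Hilbert space. In the Gaussian shift experiment with parameter $h\in H$, we observe $Y(v)=\langle v,h\rangle+Z(v)$ for $v\in H$. A test is a measurable $\varphi(Y)\in[0,1]$, read as the probability of *accepting* $h=0$.

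**Definition 1.** Let $T\subset H$ be compact, and let $\alpha,\beta>0$ with $\alpha+\beta<1$. The *detection radius* $r_{\alpha,\beta}(T)$ is the infimum of those $r>0$ for which some test satisfies

$$\mathbb E_0\varphi\ge1-\beta,\qquad \mathbb E_h\varphi\le\alpha\quad\text{whenever }\min_{t\in T}\langle t,h\rangle\le-r. \tag{3}$$

We omit the subscripts when they are $\alpha,\beta$. Tilting $P$ by the density $1+h/\sqrt n$ changes $F_P(x)$ by $\langle t_x,h\rangle/\sqrt n$. Thus $r(P)/\sqrt n$ measures how far the value of the current solutions can fall without our noticing that the distribution has changed.

**Lemma 1.**

(a) The radius is increasing in $T$, positively homogeneous, and invariant under linear isometries of the span of $T$.

(b) $r_{\alpha,\beta+\beta'}(T+T')\le r_{\alpha,\beta}(T)+r_{\alpha,\beta'}(T')$.

(c) $(z_\alpha+z_\beta)\sigma(T)\le r(T)\le w(T)+C\sigma(T)$.

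(d) For any two pairs of levels, $r_{\alpha',\beta'}(T)\asymp r_{\alpha,\beta}(T)$.

(e) For each $\epsilon>0$ there is $\eta=\eta(\alpha,\beta,\epsilon)>0$ such that $r_{\alpha-\eta,\beta-\eta}(T)\le(1+\epsilon)r(T)$ for all finite $T$.

By (a), we may write $r(\Gamma)$ for the radius of a finite set with Gram matrix $\Gamma$. For positive definite $\Gamma$, the testing problem is to observe $N(\nu,\Gamma)$ and test $\nu=0$ against $\min_j\nu_j\le-r$.

The variance expansion in [5] measures sensitivity to one perturbation of bounded divergence. The detection radius also controls *random* perturbations, which may be large individually and yet hard to see after mixing.

**Lemma 2.** Let $T\subset\mathbb R^k$ be compact, and let $\mu$ be an integrable random vector independent of $Z\sim N(0,I_k)$. Then

$$\mathbb E\max_{t\in T}\langle t,\mu\rangle\le C\,r(T)\sqrt{1+D_{\rm kl}\big(\mathcal L(\mu+Z)\,\|\,\mathcal L(Z)\big)}.$$

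Both lemmas are proved in Appendix A.

## 3 Statistical Inference for Optimal Values

Write $\widehat F_n(x)=n^{-1}\sum_i\ell(x;\xi_i)$ and $G_n=\sqrt n(\widehat F_n-F_P)$.

**Assumption A.** The sample space is a separable metric space, and $(\mathcal X,\mathrm{dist})$ is a compact metric space. In addition:

(i) $|\ell(x;\xi)|\le M(\xi)$, with $\sup_{P\in\mathcal P}\mathbb E_PM^3<\infty$.

(ii) The maps $x\mapsto\ell(x;\cdot)\in L^2(P)$, $P\in\mathcal P$, are uniformly equicontinuous, and for every $a>0$,

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P\Big(\sup_{\mathrm{dist}(x,y)\le\delta}|G_n(x)-G_n(y)|>a\Big)=0.$$

(iii) If $P\in\mathcal P$ and $h$ is bounded with $\mathbb E_Ph=0$, then $(1+sh)P\in\mathcal P$ for all small $s>0$.

The assumption holds for $M(\xi)$-Lipschitz losses bounded by $M(\xi)$ on a compact subset of $\mathbb R^d$, with $\mathcal P=\{P:\mathbb E_PM^3<B\}$ [25, Theorems 2.7.11 and 2.8.4]. It also permits discontinuous losses and infinite-dimensional decisions. It imposes no convexity, growth, or margin condition.

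### 3.1 Optimal length and exact coverage

Let $\operatorname{span}_P(I)$ be the diameter of $I\cup\{\theta(P)\}$. This is at least the length $|I|$, with equality when $I$ covers.

**Theorem 1.** Let Assumption A hold, let $\alpha,\beta\in(0,1/3)$, and let $I_n$ be honest. For every $P\in\mathcal P$ and every $r<r(P)$,

$$\limsup_{n\to\infty}P\big(\sqrt n\,\operatorname{span}_P(I_n)\le r\big)<1-\beta.$$

The same holds with $|I_n|$ in place of the span when $r<r_{\alpha,\alpha+\beta}(P)$.

This bound applies even to an interval designed with knowledge of $P$. Our main result attains it without that knowledge.

**Theorem 2.** Let Assumption A hold, and fix $\alpha,\beta\in(0,1/3)$ and $\epsilon>0$. There are intervals $I_n$ with the following properties.

(a) They are honest, and $\sqrt n|I_n|$ is asymptotically bounded in probability uniformly over $\mathcal P$.

(b) They are exact at every $P\in\mathcal P$.

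(c) For a constant $C_\epsilon$ depending only on $(\alpha,\beta,\epsilon)$, every $P\in\mathcal P$ satisfies

$$\liminf_{n\to\infty}P\Big(\sqrt n\,\operatorname{span}_P(I_n)\le(1+\epsilon)\,r(P)+C_\epsilon\,\sigma_*(P)+\epsilon\Big)\ge1-\beta.$$

(d) If $S(P)$ is a single point, then

$$\liminf_{n\to\infty}P\Big(\sqrt n|I_n|\le(1+\epsilon)\,2z_{\alpha/2}\,\sigma(P)+\epsilon\Big)\ge1-\epsilon.$$

See Appendix B for both proofs. Since $\sigma_*\le\sigma\le Cr$, Lemma 1(d) shows that the two theorems match at every $P$, up to a factor depending only on the levels and an arbitrarily small additive term.

When $\sigma_*$ is small relative to $r$, the leading constants for the span match as well. One example is the optimality gap of a given decision $x_0$, which is minus the optimal value for the loss $\ell(x;\xi)-\ell(x_0;\xi)$. For that loss, $\sigma_*=0$ whenever $x_0$ is optimal.

### 3.2 Constructing the interval

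We select a randomized decision, estimate its cost, and separately bound its suboptimality. The following device combines the last two tasks.

For $\omega\ge0$, let $z(\omega)\in(z_\alpha,z_{\alpha/2}]$ solve $\Phi(z+\omega)-\Phi(-z)=1-\alpha$. For $s,\kappa>0$ and $D\ge0$, set

$$\mathcal I_\kappa(V,s,D):=\big[V-(\omega+z(\omega))s,\;V+z(\omega)s\big],\qquad \omega=D/s+2\kappa.$$

**Lemma 3.** There is a function $\gamma(\kappa)>0$, with $\gamma(\kappa)\to\alpha$ as $\kappa\to\infty$, for which the following holds. Let $V\sim N(\vartheta+\Delta,s^2)$ with $\Delta\ge0$, let $D\ge0$ be independent of $V$, and put $\pi=\mathbb P(\vartheta\in\mathcal I_\kappa(V,s,D))$. Then

$$|\pi-(1-\alpha)|\le\Delta/s.$$

If $\mathbb P(D<\Delta)\le\gamma(\kappa)+b$ for some $b\ge0$, then also $\pi\ge1-\alpha-b$.

The error probability $\alpha$ can thus be used twice. At an exact tie it is spent on $V$, which gives exact coverage. At a sufficiently separated near tie it is spent on $D$, which gives the sharp constant.

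The procedure uses small constants $\epsilon,\eta,\delta,\tau$ and large constants $\kappa_1,A$. They do not depend on $n$ or $P$ and are specified in Appendix B.3. Cover $\mathcal X$ by $J$ nonempty closed cells of diameter at most $\delta$. Split the sample into blocks $B_1,B_2,B_3$ of size $\lfloor\epsilon n\rfloor$ and a block $B_4$ containing the rest.

**Step 1: screening.** Let $\widehat F^{(1)}$ be the sample objective on $B_1$. Retain each cell on which its infimum is within $A/\sqrt n$ of its global infimum. If the retained cells have a common point, merge them into one. Call the resulting cells $\mathcal C_1,\dots,\mathcal C_k$. In each, choose $x_j$ minimizing $\widehat F^{(1)}$ to within $1/n$.

**Step 2: mixing.** Let $\widehat\Sigma$ be the sample covariance of $(\ell(x_j;\xi))_{j\le k}$ on $B_2$. Let $p$ minimize $p^\top\widehat\Sigma p$ over probability vectors. For a function $F$, write $F(p)=\sum_jp_jF(x_j)$.

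If $k>1$, use $B_4$ for testing, use $B_3$ for evaluation, and set $\kappa=\kappa_1$. If $k=1$, exchange these roles and set $\kappa=\epsilon$.

**Step 3: testing.** Let the testing block have size $n'$ and sample objective $\widetilde F$. If $k=1$, set $R=0$. Otherwise, with independent standard normals $N_j$, form

$$Y_j=\sqrt n\big(\widetilde F(x_j)-\widetilde F(p)\big)+\tau N_j,\qquad \widehat\Gamma=\frac n{n'}(I-\mathbf 1p^\top)\widehat\Sigma(I-p\mathbf 1^\top)+\tau^2I.$$

Put $\widehat r=r_{\alpha-3\eta,\beta-3\eta}(\widehat\Gamma)+\epsilon$, and apply to $Y$ a test satisfying (3) with this radius and these levels. For measurability, we first round $\widehat\Gamma$ to a rational positive definite matrix within $1/n$, and we fix one test for each such matrix.

Set $R=\widehat r$ if the test accepts and $R=\infty$ if it rejects. Define $D=\min\{D_{\rm all},\max(D_{\rm in},D_{\rm out})\}$, where

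$$\begin{aligned}
D_{\rm in}&=R+\sqrt n\max_j\Big(\widetilde F(x_j)-\inf_{\mathcal C_j}\widetilde F\Big)+\epsilon,\\
D_{\rm out}&=\sqrt n\Big(\widetilde F(p)-\inf_{\mathcal X\setminus\bigcup_j\mathcal C_j}\widetilde F\Big)+A,\\
D_{\rm all}&=\sqrt n\Big(\widetilde F(p)-\inf_{\mathcal X}\widetilde F\Big)+A,
\end{aligned}$$

with the convention $\inf\emptyset=\infty$.

**Step 4: evaluation.** Let the evaluation block have size $n''$ and sample objective $\overline F$. With a further independent standard normal $N_0$, set

$$V=\sqrt n\,\overline F(p)+\tau N_0,\qquad \widehat s^{\,2}=\frac n{n''}p^\top\widehat\Sigma p+\tau^2,\qquad I_n=n^{-1/2}\,\mathcal I_\kappa(V,\widehat s,D).$$

The added noise handles singular covariances and discontinuous tests. Any test with the same guarantee under the alternatives may be substituted in Step 3 without affecting honesty or exactness.

## 4 The Geometry of the Solution Set

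Let $N(T,a)$ be the largest number of points of $T$ at mutual distance at least $a$. Sudakov's inequality states that $w(T)\gtrsim a\sqrt{\log N(T,a)}$. The detection radius obeys an inequality of the same form with a different exponent.

**Theorem 3.** For every compact subset $T$ of a Hilbert space,

$$r(T)\ge c\,\sup_{a>0}\,a\,\big(\log N(T,a)\big)^{1/4}.$$

The exponent cannot be improved. For the unit ball $\mathbb B^k$, the likelihood ratio of the uniform prior on a sphere increases with $\|Y\|$, so the $\chi^2$ test is optimal [14]. Hence

$$\varrho_k:=r(\mathbb B^k)=(1+o(1))\,(z_\alpha+z_\beta)^{1/2}(2k)^{1/4}\qquad(k\to\infty). \tag{4}$$

The upper bound in Lemma 1(c) is also attained. For $N\ge2$ orthonormal vectors $e_j$, apply Lemma 2 with $\mu$ uniform on $\{\sqrt{\log N}\,e_j\}$. Its likelihood ratio has second moment at most $2$, so $r\asymp\sqrt{\log N}\asymp w$.

For convex problems, the ball is the worst case.

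**Corollary 1.** Let Assumption A hold, let $\mathcal X$ and the losses be convex, and suppose $S(P)$ has dimension $k$. Then

$$c\,(k+1)^{-1/4}\,w(P)\le r(P)\le\varrho_{k+1}\,\sigma(P).$$

The radius has an explicit form for ellipsoids, boxes, and their sums, under any correlation structure.

**Proposition 1.** Let $T=t_0+\sum_{i=1}^mQ_i^{1/2}\mathbb B^k$, where the $Q_i$ are positive semidefinite. Then

$$r(T)\asymp\|t_0\|+\inf\Big\{\Big\|\sum_{i=1}^m\frac{Q_i}{q_i}\Big\|_F^{1/2}:\ q_i>0,\ \sum_iq_i=1\Big\}.$$

Appendix C proves these three results.

**Example 1 (Portfolio with no excess return).** Let $\ell(x;\xi)=\xi^\top x$ on $\mathbb B^k$, with $\xi\sim N(0,I_k)$. Then $T(P)$ is a unit ball and $\sigma_*=0$. The optimal span is $\varrho_k/\sqrt n$, with the constant given by (4). The SAA bias is about $\sqrt{k/n}$.

**Example 2 (Multi-item newsvendor).** Let $\ell(x;\xi)=\sum_i|x_i-\xi_i|$ on $[0,1]^k$, with independent fair Bernoulli demands. Then $T(P)$ is isometric to $[-\tfrac12,\tfrac12]^k$. Proposition 1 gives $r\asymp k^{3/4}$, whereas $w\asymp k$.

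## 5 Connections to Robust Optimization

An interval obtained from an uncertainty set containing the empirical distribution contains the SAA value. Its span is therefore at least the SAA error, however its radius is chosen. The next result shows that monotonicity alone causes the same obstruction.

Let the observation $\xi$ be the loss function itself, an arbitrary Lipschitz function on a compact $\mathcal X\subset\mathbb R^d$. Put $M(\xi)=\|\xi\|_\infty+\operatorname{Lip}(\xi)$ and $\mathcal P=\{P:\mathbb E_PM^3<B\}$.

Call a lower endpoint $l_n$ *monotone* if adding the same nonnegative Lipschitz function to all observed losses never decreases it. The lower endpoint in [5] is monotone. So is the smallest optimal value over any set of reweightings that is fixed or chosen from the centered losses.

**Theorem 4.** In this model, let $l_n$ be a monotone lower endpoint of an honest interval. If $P\in\mathcal P$ is Gaussian, then

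$$\limsup_{n\to\infty}P\Big(l_n>\min_{x\in S(P)}\widehat F_n(x)\Big)\le2\alpha.$$

The proof is in Appendix D. In Example 1, monotone intervals thus have span of order at least $\sqrt{k/n}$, which exceeds the optimum by a factor of order $k^{1/4}$. By Corollary 1, this is the largest possible order of $w/r$ in a convex problem.

## 6 Conclusion

Multiple solutions do not prevent exact and honest inference for an optimal value. They cost the detection radius of the solution set, and attaining that cost can require leaving the class of monotone procedures.

Three limitations remain.

- The length guarantee holds at each fixed $P$ and cannot in general be uniform. For linear losses on a cube, the optimal value is minus an $\ell_1$ norm. Its worst-case Gaussian estimation error has order $k/\sqrt{n\log k}$ [3], while $r\asymp k^{3/4}$.
- When there are ties and $r$ is comparable to $\sigma_*$, we determine the optimal length only up to a constant factor.
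- Step 3 uses a nearly optimal Gaussian test. Quadratic tests give the upper bounds in Corollary 1 and Proposition 1, but we make no claim of efficient computation for general solution sets.

## A Proofs for the Detection Radius

### A.1 Proof of Lemma 1

(a) Monotonicity and homogeneity follow from the definition. Suppose $T$ lies in a closed subspace $E$. Averaging a test over independent noise on $E^\perp$ gives a test that uses only $Y|_E$ and still satisfies (3). This proves invariance.

(b) Multiply tests $\varphi,\varphi'$ for $T,T'$ at radii $r,r'$. The inequality $\varphi\varphi'\ge\varphi+\varphi'-1$ gives the bound at $h=0$. Every alternative for $T+T'$ at radius $r+r'$ is an alternative for at least one of the two tests.

(c) For the lower bound, take $t\in T$ of maximal norm and apply the Neyman–Pearson lemma to $h=-rt/\|t\|^2$.

For the upper bound, accept when $\inf_TY\ge-b$, where $b=w+\sigma\sqrt{2\log(1/\beta)}$. Gaussian concentration gives acceptance probability at least $1-\beta$ at zero. If $\langle t,h\rangle\le-b-\sigma|z_\alpha|$ for some $t\in T$, then $\mathbb P_h(Y(t)\ge-b)\le\alpha$.

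(d) Let $\varphi$ satisfy (3) at radius $r$. Take independent isonormal processes $Z_1,\dots,Z_m$ with average $\overline Z$. The processes $Y/\sqrt m+Z_i-\overline Z$ are independent observations with shift $h/\sqrt m$. Let $\mathcal R_m$ be the event that the average of $\varphi$ over them is below $(1-\beta+\alpha)/2$. With $c=(1-\alpha-\beta)^2/2$, Hoeffding's inequality gives

$$\mathbb P_0(\mathcal R_m)\le e^{-cm},\qquad \mathbb P_h(\mathcal R_m)\ge1-e^{-cm}\quad\text{if }\min_T\langle t,h\rangle\le-r\sqrt m. \tag{5}$$

Now choose $m$ so that $e^{-cm}\le\min(\alpha',\beta')$. The reverse comparison follows by symmetry.

(e) We use the following complete class theorem [2, 21]. For any test $\varphi$ in the model $N(h,I_k)$, there is a convex set $\mathcal A$ with $\mathbb P_0(\mathcal A)\ge\mathbb E_0\varphi$ and $\mathbb P_h(\mathcal A)\le\mathbb E_h\varphi$ for all $h\ne0$. Apply it to a test satisfying (3).

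By Prékopa's theorem, $h\mapsto\mathbb P_h(\mathcal A)$ is log-concave. So if $\min_T\langle t,h\rangle\le-(1+\epsilon)r$, then

$$\alpha\ge\mathbb P_{h/(1+\epsilon)}(\mathcal A)\ge\mathbb P_h(\mathcal A)^{1/(1+\epsilon)}(1-\beta)^{\epsilon/(1+\epsilon)}.$$

Hence $\mathbb P_h(\mathcal A)\le\alpha':=\alpha(\alpha/(1-\beta))^\epsilon<\alpha$. Put $b=(\alpha-\alpha')/2$. The test $b+(1-b)1_{\mathcal A}$ has errors at most $\alpha-b$ and $\beta-b\beta$, so we may take $\eta=b\beta$. ∎

### A.2 Proof of Lemma 2

Let $K$ be the divergence in the statement, and fix $r>r(T)$. Apply (5) to $-Y$. By data processing, the probability of $\mathcal R_m$ when $Y=\mu+Z$ is at most $(K+\log2)/(cm)$. If $e^{-cm}\le1/2$, it follows that

$$\mathbb P\Big(\max_T\langle t,\mu\rangle\ge r\sqrt m\Big)\le\frac{2(K+1)}{cm}.$$

For the remaining $m\ge1$, the right side exceeds one. Integrating this tail bound and letting $r\downarrow r(T)$ proves the lemma. ∎

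## B Proofs for Statistical Inference

### B.1 Proof of Theorem 1

Suppose that along a subsequence, $P(\sqrt n\,\operatorname{span}_P(I_n)\le r)$ tends to a limit of at least $1-\beta$. Let $l_n$ be the lower endpoint, and set $\varphi_n=1\{l_n\ge\theta(P)-r/\sqrt n\}$. Along that subsequence, $\liminf\mathbb E_P\varphi_n\ge1-\beta$.

Let $H$ be the mean-zero subspace of $L^2(P)$. Choose a countable dense set $H_0\ni0$ of bounded elements. For $h\in H_0$, the distribution $P_{n,h}=(1+h/\sqrt n)P$ eventually lies in $\mathcal P$, and

$$\theta(P_{n,h})\le\theta(P)+n^{-1/2}\min_{t\in T(P)}\langle t,h\rangle.$$

If this minimum is less than $-r$, then $\varphi_n=1$ implies that $I_n$ misses $\theta(P_{n,h})$. Honesty gives $\limsup\mathbb E_{P_{n,h}}\varphi_n\le\alpha$.

Pass to a further subsequence on which these expectations converge for all $h\in H_0$. The log likelihood ratios are

$$n^{-1/2}\sum_ih(\xi_i)-\tfrac12\|h\|^2+o_P(1),$$

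so the experiments converge to the Gaussian shift experiment. When experiments converge to a dominated limit, every pointwise limit of power functions is a power function in the limit experiment [24, Theorem 15.1].

We obtain a test with $\mathbb E_0\varphi\ge1-\beta$ and with $\mathbb E_h\varphi\le\alpha$ for all $h\in H_0$ in the open set $\{h:\min_{T(P)}\langle t,h\rangle<-r\}$. Continuity of $h\mapsto\mathbb E_h\varphi$ extends this to the whole open set. Thus $r(P)\le r$, a contradiction.

The argument used only $\alpha+\beta<1$. Since the span equals the length on the coverage event, applying it with $\alpha+\beta$ in place of $\beta$ proves the second claim. ∎

### B.2 Proof of Lemma 3

Given $D$, the coverage probability is $q_\omega(\Delta/s)$, where

$$q_\omega(y)=\Phi(\omega+z(\omega)-y)-\Phi(-z(\omega)-y).$$

This function is $1$-Lipschitz, symmetric about $\omega/2$, and strictly increasing for $y<\omega/2$. It equals $1-\alpha$ at $0$ and at $\omega$. The first claim follows.

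Let $q^*(\kappa)=\inf_{\omega\ge2\kappa}q_\omega(\kappa)$. The function $\omega\mapsto q_\omega(\kappa)$ is continuous, exceeds $1-\alpha$, and tends to $\Phi(z_\alpha+\kappa)>1-\alpha$. Hence $q^*(\kappa)>1-\alpha$. Also $q^*(\kappa)\ge2\Phi(\kappa)-1$, which tends to one. Define

$$\gamma(\kappa)=1-\frac{1-\alpha}{q^*(\kappa)}.$$

If $\Delta\le\kappa s$, then $\Delta/s\in[0,\omega]$ for every value of $D$, so $\pi\ge1-\alpha$. If $\Delta>\kappa s$, then $\Delta/s\in[\kappa,\omega-\kappa]$ on the event $\{D\ge\Delta\}$. In that case $\pi\ge(1-\gamma(\kappa)-b)q^*(\kappa)\ge1-\alpha-b$. ∎

### B.3 Proof of Theorem 2

We take $\epsilon<1/4$ and prove the theorem with $C\epsilon$ in place of $\epsilon$, which suffices after rescaling.

**Choice of constants.** By Lemma 1(e), choose $\eta\in(0,\epsilon)$ with $r_{\alpha-5\eta,\beta-5\eta}\le(1+\epsilon)r_{\alpha,\beta}$ on finite sets. Choose $\kappa_1$ with $\gamma(\kappa_1)\ge\alpha-\eta$, and put $\eta_0=\min\{\eta,\gamma(\epsilon)\}$.

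For a block with sample objective $\widehat F$, write $E=\sqrt n(\widehat F-F_P)$. Call the block *regular* if

$$|E(x)-E(y)|\le\epsilon\ \text{ when }\mathrm{dist}(x,y)\le2\delta,\qquad |E(x)-E(y)|\le A\ \text{ for all }x,y.$$

Assumption A, a finite cover, and Chebyshev's inequality show that $\sup_x|G_n(x)|$ is asymptotically tight uniformly over $\mathcal P$. We can therefore choose $\delta$ small and $A$ large so that each block is regular with probability at least $1-\eta_0$, for all $P$ and all large $n$.

Let $C_\epsilon\ge1$ be the constant in (9) below, which depends only on $(\alpha,\beta,\epsilon)$. Decrease $\delta$ so that $\|t_x-t_y\|\le\epsilon/C_\epsilon$ for all $P$ whenever $\mathrm{dist}(x,y)\le2\delta$. Finally, fix the cover and put $\tau=\epsilon/(C_\epsilon\sqrt J)$.

**Gaussian approximation.** Condition on $B_1,B_2$, and define

$$\Delta=\sqrt n\big(F_P(p)-\theta(P)\big)\ge0,\qquad \nu_j=\sqrt n\big(F_P(x_j)-F_P(p)\big).$$

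The variables $V$ and $D$ are conditionally independent. We claim that their underlying conditional laws satisfy, uniformly over $\mathcal P$,

$$\big\|\mathcal L(Y)-N(\nu,\widehat\Gamma)\big\|_{\rm TV}+\big\|\mathcal L(V)-N(\sqrt n\,\theta(P)+\Delta,\widehat s^{\,2})\big\|_{\rm TV}=o_P(1), \tag{6}$$

where the first term is omitted if $k=1$.

To see this, take any sequence of distributions, points $x_j$, and weights $p$. Pass to a subsequence on which $k$ is constant and both $p$ and the true covariance $\Sigma$ converge. The third moment bound gives a central limit theorem for the centered sums. Adding the independent $\tau$-noise makes their densities converge pointwise, and hence in total variation by Scheffé's lemma. Translation by the means does not affect total variation.

The same moment bound gives $\widehat\Sigma-\Sigma\to0$ in probability, uniformly, because $B_2$ is independent of the $x_j$. The limiting covariances are at least $\tau^2I$, so we may replace them by their estimates. This proves (6).

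**Proof of (a).** Suppose the testing block is regular, and fix $x^\star\in S(P)$. Then $D_{\rm all}\ge\Delta$. If $x^\star$ lies in no retained cell, then $D_{\rm out}\ge\Delta$. If $x^\star\in\mathcal C_j$, then

$$\Delta=-\nu_j+\sqrt n\big(F_P(x_j)-F_P(x^\star)\big)\le-\nu_j+\sqrt n\Big(\widetilde F(x_j)-\inf_{\mathcal C_j}\widetilde F\Big)+\epsilon.$$

Thus $D\ge\Delta$ unless $\min_j\nu_j<-R$. When $k=1$, this is impossible because $\nu_1=0$. When $k>1$, it requires the test to accept under an alternative. By (6),

$$P(D<\Delta\mid B_1,B_2)\le\eta_0+(\alpha-3\eta)1\{k>1\}+o_P(1)\le\gamma(\kappa)+o_P(1)$$

uniformly over $\mathcal P$. Lemma 3 and (6) now give honesty.

Step 1 gives $\Delta\le A+O_P(1)$ uniformly. Hence $D\le D_{\rm all}=O_P(1)$. Since also $\widehat s=O_P(1)$, the length is uniformly $O_P(n^{-1/2})$.

**Proof of (b).** Fix $P$. On any cell disjoint from $S(P)$, the continuous function $F_P$ is bounded away from $\theta(P)$. With probability tending to one, no such cell is retained.

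Now let $\mathcal C$ be a cell or a union of cells that meets $S(P)$. There are finitely many such sets. Let $\widehat x$ minimize $\widehat F^{(1)}$ on $\mathcal C$ to within $1/n$, and let $x^\star$ be a nearest point of $S(P)\cap\mathcal C$. Uniform convergence and compactness give $\mathrm{dist}(\widehat x,x^\star)\to0$ in probability. With $E$ the error process of $B_1$, Assumption A(ii) yields

$$0\le\sqrt n\big(F_P(\widehat x)-\theta(P)\big)\le E(x^\star)-E(\widehat x)+n^{-1/2}=o_P(1). \tag{7}$$

Therefore $\Delta\to0$ and $\nu\to0$ in probability. Since $\widehat s\ge\tau$, the first claim of Lemma 3 and (6) give exactness.

**Proof of (c).** Suppose that $B_1$ and the testing block are regular and that the test, if used, accepts. By (6) and $\nu\to0$, this has probability at least $1-2\eta-(\beta-3\eta)-o(1)$.

Regularity of $B_1$ implies that every cell meeting $S(P)$ is retained. The remaining region is covered by cells disjoint from $S(P)$, so $D_{\rm out}\to-\infty$. By (7),

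$$D\le R+2\epsilon+o_P(1). \tag{8}$$

We next bound $R$ when $k>1$. Put $t_p=\sum_jp_jt_{x_j}$, and let $x_j^\star\in S(P)$ be the points used in (7). Let $\Gamma^\star$ be $n/n'$ times the Gram matrix of $(t_{x_j^\star}-t_p)_j$. Then

$$\|\widehat\Gamma-\Gamma^\star\|_{\rm op}\le\tau^2+o_P(1).$$

Positive semidefinite matrices satisfy $\|\Gamma^{1/2}-\Gamma'^{1/2}\|_{\rm op}\le\|\Gamma-\Gamma'\|_{\rm op}^{1/2}$. So the columns of $\widehat\Gamma^{1/2}$ lie within $\tau+o_P(1)$ of those of $(\Gamma^\star)^{1/2}$.

Apply Lemma 1(b,c) once to a ball of this radius in $\mathbb R^k$ and once to $\{-t_p\}$, spending error probability $\eta$ each time. With $C'$ depending only on $(\alpha,\beta,\epsilon)$, this gives

$$\widehat r\le(1-3\epsilon)^{-1/2}\,r_{\alpha-3\eta,\beta-5\eta}\big(\{t_{x_j^\star}\}_j\big)+C'\big(\|t_p\|+\sqrt J\tau\big)+\epsilon+o_P(1).$$

By the choice of $\eta$ and monotonicity, the radius on the right is at most $(1+\epsilon)r(P)$.

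Also $\widehat s\le\|t_p\|/\sqrt\epsilon+\tau+o_P(1)$. Outside a further event of probability $\eta+o(1)$, we have $|V-\sqrt n\,\theta(P)|\le z_{\eta/2}\widehat s$. Since $\sqrt n|I_n|\le D+(2\kappa+2z_{\alpha/2})\widehat s$, we conclude that with probability at least $1-\beta-o(1)$,

$$\sqrt n\,\operatorname{span}_P(I_n)\le(1+C\epsilon)r(P)+C_\epsilon\big(\|t_p\|+\sqrt J\tau\big)+C\epsilon. \tag{9}$$

Every point of $S(P)$ is within $2\delta$ of some $x_j$. The choice of $p$ therefore gives $\|t_p\|\le\sigma_*(P)+\epsilon/C_\epsilon+o_P(1)$. Substituting this bound and the value of $\tau$ into (9) proves (c).

**Proof of (d).** With probability tending to one, all retained cells contain the unique solution, so $k=1$. Then $R=0$, $\kappa=\epsilon$, and

$$\widehat s\le(1-3\epsilon)^{-1/2}\sigma(P)+\tau+o_P(1).$$

Bound (8) holds with probability at least $1-2\eta-o(1)$. On that event, $\sqrt n|I_n|\le2\epsilon+(2\epsilon+2z_{\alpha/2})\widehat s+o_P(1)$, which proves (d). ∎

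## C Proofs of the Geometric Results

### C.1 Proof of Theorem 3

Let $t$ be uniform on $N\ge2$ points of $T$ at mutual distance at least $a$. We work in their finite-dimensional span. With $W$ an independent Brownian motion, set

$$Y_s=st+W_s,\qquad m_s=\mathbb E[t\mid Y_s],\qquad g(s)=\mathbb E\|t-m_s\|^2,\qquad \mathsf I(s)=I(t;Y_s).$$

The function $g$ is nonincreasing, and the I-MMSE identity [11] states that $\mathsf I'(s)=g(s)/2$. We show that a small detection radius forces $g$ to become small while little information accumulates.

For $u>0$, put $\mu=\sqrt u\,(t-m_s)$. Any bounded random vector $\mu$ satisfies

$$D_{\rm kl}\big(\mathcal L(\mu+Z)\,\|\,\mathcal L(Z)\big)=\tfrac12\mathbb E\|\mu\|^2-I(\mu;\mu+Z).$$

Apply this conditionally on $Y_s$. Since $Y_{s+u}$ is sufficient for $t$ given $(Y_s,Y_{s+u})$, the conditional information is $\mathsf I(s+u)-\mathsf I(s)$. Convexity of the divergence then gives

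$$D_{\rm kl}\big(\mathcal L(\mu+Z)\,\|\,\mathcal L(Z)\big)\le\frac u2g(s)-\big(\mathsf I(s+u)-\mathsf I(s)\big)\le\frac u2\big(g(s)-g(s+u)\big).$$

On the other hand, $\mathbb E\langle t,\mu\rangle=\sqrt u\,g(s)$. By Lemma 2, for $\Lambda=Cr(T)$ with a suitable $C$,

$$u\,g(s)^2\le\frac{\Lambda^2}2\Big(1+u\big(g(s)-g(s+u)\big)\Big).$$

Choosing $u=\Lambda^2/g(s)^2$ yields

$$g(s)-g(s+u)\ge\frac{g(s)^2}{\Lambda^2}, \tag{10}$$

and consequently

$$\mathsf I(s+u)-\mathsf I(s)\le\frac{\Lambda^2}{2g(s)}\le\frac{\Lambda^4}2\cdot\frac{g(s)-g(s+u)}{g(s)^3}. \tag{11}$$

Starting from $s=0$, repeat this step until the first time $s^\star$ at which $g\le b:=a^2/16$. By (10), this takes finitely many steps. By (11), the last step adds at most $\Lambda^2/(2b)$ to $\mathsf I$. The earlier steps together add at most

$$\frac{\Lambda^4}2\int_b^\infty y^{-3}\,dy=\frac{\Lambda^4}{4b^2}.$$

By Markov's inequality, $\|t-m_{s^\star}\|<a/2$ with probability at least $3/4$, and on this event $m_{s^\star}$ determines $t$. Fano's inequality gives

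$$\tfrac34\log N-\log2\le\mathsf I(s^\star)\le\frac{\Lambda^4}{4b^2}+\frac{\Lambda^2}{2b}.$$

Finally, $a\le2\sigma(T)\le Cr(T)$ by Lemma 1(c). Hence $\log N\le C(r(T)/a)^4$. ∎

### C.2 Proof of Corollary 1

For $x,y\in S(P)$ and $\lambda\in[0,1]$, the variable

$$\lambda\ell(x;\xi)+(1-\lambda)\ell(y;\xi)-\ell(\lambda x+(1-\lambda)y;\xi)$$

is nonnegative and has mean zero. So $x\mapsto t_x$ is affine on $S(P)$, and $T(P)$ lies in a ball of radius $\sigma(P)$ in dimension at most $k+1$. Lemma 1(a) gives the upper bound.

For $\mu\sim N(0,\Gamma)$, the divergence in Lemma 2 is

$$\tfrac12\big(\operatorname{tr}\Gamma-\log\det(I+\Gamma)\big)\le\tfrac14\|\Gamma\|_F^2. \tag{12}$$

Taking $\Gamma=(k+1)^{-1/2}I$ gives the lower bound. ∎

### C.3 Proof of Proposition 1

For the upper bound, put $Q=\sum_iQ_i/q_i$. By Cauchy–Schwarz,

$$\max_{t\in T-t_0}|\langle t,h\rangle|=\sum_i\sqrt{h^\top Q_ih}\le\sqrt{h^\top Qh}.$$

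The statistic $Y^\top QY-\operatorname{tr}Q$ has mean $h^\top Qh$ and variance at most $2\|Q\|_F^2+4\|Q\|_Fh^\top Qh$. Chebyshev's inequality gives $r(T-t_0)\le C\|Q\|_F^{1/2}$. Lemma 1(b–d) accounts for the translation by $t_0$.

For the lower bound, Lemma 1(c) gives $r(T)\ge c\|t_0\|$. Next let $\mu\sim N(0,\Gamma)$ with $\|\Gamma\|_F\le1$. A centered Gaussian vector $U$ satisfies $\mathbb E\|U\|^4\le3(\mathbb E\|U\|^2)^2$, so Hölder's inequality gives $\mathbb E\|U\|\ge(\mathbb E\|U\|^2/3)^{1/2}$. Lemma 2 and (12) then imply

$$Cr(T)^2\ge\sup_\Gamma\Big(\sum_i\sqrt{\operatorname{tr}Q_i\Gamma}\Big)^2=\sup_\Gamma\inf_q\sum_i\frac{\operatorname{tr}Q_i\Gamma}{q_i}=\inf_q\Big\|\sum_i\frac{Q_i}{q_i}\Big\|_F.$$

The last step is the minimax theorem. It applies because the objective is convex in $q$ and linear on the compact convex set $\{\Gamma\succeq0:\|\Gamma\|_F\le1\}$. ∎

## D Proof of Theorem 4

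Write $l_n=l_n(\widehat F_n,U)$, where $U$ consists of the residuals $\xi_i-\widehat F_n$ and any external randomization. Because $P$ is Gaussian, $U$ is independent of $\widehat F_n$.

Let $P_{x,a}$ be the law of $\xi+b\|\cdot-x\|+a$. For a small fixed $b>0$, this law belongs to $\mathcal P$ for all $x\in S(P)$ and $|a|\le b$. Its optimal value is $\theta(P)+a$.

Let $\widehat x$ minimize $\widehat F_n$ over $S(P)$, and put $a=\widehat F_n(\widehat x)-\theta(P)$. Let $F'$ be a copy of $\widehat F_n$ independent of $(\widehat F_n,U)$, and define

$$F''=F'+b\|\cdot-\widehat x\|+a.$$

Conditionally on $\widehat F_n$, the pair $(F'',U)$ is distributed as the mean and residuals of a sample from $P_{\widehat x,a}$. Honesty gives

$$\mathbb P\big(l_n(F'',U)>\widehat F_n(\widehat x),\ |a|\le b\big)\le\alpha+o(1). \tag{13}$$

The process $F'-\widehat F_n$ has the law of $\sqrt{2/n}\,(\xi-F_P)$. Hence, with probability tending to one, it is $b$-Lipschitz and $|a|\le b$. On that event, for every $y\in\mathcal X$,

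$$F''(y)-\widehat F_n(y)\ge F'(\widehat x)-\widehat F_n(\widehat x)+a=F'(\widehat x)-\theta(P).$$

Given $(\widehat F_n,U)$, the right side is nonnegative with probability at least $1/2$. When it is, monotonicity gives $l_n(F'',U)\ge l_n(\widehat F_n,U)$. The left side of (13) is therefore at least

$$\tfrac12P\big(l_n>\widehat F_n(\widehat x)\big)-o(1),$$

which proves the theorem. ∎
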